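# How Well Does the Commutator Measure Simultaneous Diagonalizability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two real matrices, each diagonalizable with real eigenvalues, share a basis of eigenvectors exactly when they commute. This paper asks how stable that equivalence is. For symmetric matrices, the distance to a simultaneously diagonalizable pair is at most a multiple of the square root of the commutator norm. We show that this law fails for asymmetric $d\times d$ matrices as soon as $d\ge3$. The best Hölder exponent is $1/2$ for $d=2$ and $2/5$ for $d=3$, and in general it is positive but at most $2/(d+2)$. In every dimension, the square-root law holds near a given simultaneously diagonalizable pair if and only if its joint eigenspaces have dimension at most two. It also holds globally at the price of a fixed power of the eigenvector condition numbers. As a statistical consequence, every test of commutativity misses some alternatives at any distance $o(n^{-1/(2\lceil d/2\rceil)})$ from simultaneous diagonalizability, although the rate $n^{-1/2}$ is attainable.

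## 1. Introduction

Common eigenvectors allow several linear systems to be decoupled in the same coordinates. They are difficult to compute from noisy matrices, so it is attractive to examine the commutator instead. Xu, Düker and Matteson (2021) build their two-sample test for asymmetric matrices on this idea. They assume that each matrix is diagonalizable with real eigenvalues, and under this assumption commutativity is equivalent to their null hypothesis.

This paper studies the quantitative form of that equivalence. For a pair $M=(M_1,M_2)$ of real $d\times d$ matrices, the hypothesis is

$$H_0:\quad V^{-1}M_1V\ \text{ and }\ V^{-1}M_2V\ \text{ are diagonal for some invertible }V\in\mathbb R^{d\times d}.$$

Let $\delta(M)$ be the distance from $M$ to the pairs satisfying $H_0$, and let $\nu(M)=\|M_1M_2-M_2M_1\|$. We ask for which exponents $a$ there is a constant $C$ such that

$$\delta(M)\le C\,\nu(M)^a\tag{1.1}$$

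whenever $M_1$ and $M_2$ have norm at most one and are each diagonalizable with real eigenvalues. Write $h_d$ for the supremum of these exponents. Our main result is

$$h_2=\frac12,\qquad h_3=\frac25,\qquad 0<h_d\le\frac2{d+2}\quad\text{for all }d\ge2.\tag{1.2}$$

We also determine, in every dimension, the null pairs near which $a=1/2$ remains valid.

The study of almost commuting matrices goes back to Rosenthal (1969). Luxemburg and Taylor (1970) proved, without a rate, that in fixed dimension they are close to commuting matrices. Pearcy and Shields (1979) obtained the square-root rate when one matrix is self-adjoint. For two self-adjoint matrices, Lin (1997) removed the dependence on the dimension, and Kachkovskiy and Safarov (2016) did so with the optimal exponent $1/2$. Bansil and Kachkovskiy (2026) give recent bounds in the Hilbert–Schmidt norm. Choi (1988) showed that general matrices admit no dimension-free bound.

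Closest to our question, Glashoff and Bronstein (2013) justify the commutator as a measure of joint diagonalizability for self-adjoint matrices. Without symmetry, Motzkin and Taussky (1955) proved that exactly commuting complex pairs are limits of simultaneously diagonalizable ones. See Ganesh, Koiran and Oliveira (2026) for related degeneration bounds. On the statistical side, Drton and Xiao (2016) study the null distribution of Wald statistics at singular points, whereas we are concerned with power.

To our knowledge, the exponent in (1.1) has not been studied. The obstruction we find occurs in fixed dimension and comes from the requirement of real eigenvalues. A very small perturbation of a commuting pair can make both spectra real without bringing the pair near $H_0$.

### 1.1. Applications

When the commutator-based test does not reject, one would like to conclude that the matrices can be decoupled up to an error comparable to the sampling error. The macroeconomic application of Xu et al. (2021) has $d=3$, and their two-sample simulations have $d=5$. In these dimensions the test can have no power at any distance $o(n^{-1/4})$ and $o(n^{-1/6})$, respectively. This is compatible with their results, which concern a fixed pair of matrices. Our positive results locate the problem: the square-root law can fail near a null pair only if three joint eigenvalues coincide, and only along pairs with badly conditioned eigenvectors.

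### 1.2. Organization

Section 2 fixes notation and assumptions. Section 3 gives the bounds in (1.2), and Section 4 describes when the square-root law survives. Section 5 turns to the two-sample test and Section 6 concludes. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the spectral norm, $X'$ for the transpose, $[X,Y]=XY-YX$, and $E_{ij}$ for the matrix units. The norm of a pair is the larger of its two norms, and $\operatorname{vec}M$ stacks the entries of both matrices. The set of pairs satisfying $H_0$ is $\mathcal H$, and the set of real commuting pairs is $\mathcal C$. Thus $\delta(M)=\operatorname{dist}(M,\mathcal H)$. Unless stated otherwise, constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d$.

### 2.2. Assumptions

The first assumption is Assumption 3 of Xu et al. (2021).

**Assumption 1.** Both $M_1$ and $M_2$ are diagonalizable over $\mathbb R$.

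The second is used only in Section 5. It lets the true pair vary with the sample size $n$.

**Assumption 2.** There is a positive definite $\Sigma$ such that, along every bounded sequence of true pairs $M^{(n)}$, the estimators $A=(A_1,A_2)$ and $\widehat\Sigma$ satisfy

$$c(n)\operatorname{vec}(A-M^{(n)})\xrightarrow{\mathcal D}\mathcal N(0,\Sigma),\qquad \widehat\Sigma-\Sigma=O_P(\sigma(n)).$$

The truncation threshold $\varepsilon_n\to0$ satisfies $c(n)^{-1}+\sigma(n)=o(\sqrt{\varepsilon_n})$.

This holds for averages of Gaussian observations with fixed nonsingular covariance, with $c(n)=\sqrt n$ and the default threshold $\varepsilon_n=n^{-1/3}$ of Xu et al. (2021).

### 2.3. Closure of the null hypothesis

We need a real version of the Motzkin–Taussky theorem. We claim no novelty for it and include a proof for completeness.

**Lemma 2.1.** *The closure $\overline{\mathcal H}$ consists of the commuting pairs in which both matrices have real spectrum.*

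The pairs with real spectra and norm at most one form a compact semialgebraic set. On this set $\delta$ and $\nu$ are continuous semialgebraic functions, and by Lemma 2.1 they have the same zeros. In this situation the Łojasiewicz inequality (Bochnak, Coste and Roy, 1998, Corollary 2.6.7) gives $\delta^N\le C\nu$ for some $N$ and $C$. Hence $h_d>0$.

## 3. Global error bounds

### 3.1. Pairs with a small commutator

Let $k=\lfloor d/2\rfloor$, $\ell=\lceil d/2\rceil$ and $r=\ell-k\in\{0,1\}$. For $0\le s\le1$ put

$$Q_s(x)=\prod_{j=1}^k(x-js),\qquad P_s(x)=x^rQ_s(x).$$

Identify $\mathbb R^d$ with $\mathbb R[x]/(P_s)\oplus\mathbb R[x]/(Q_s)$ through the monomial bases, and define

$$X_s(f,g)=(xf,\,xg),\qquad N_s(f,g)=(-x^rg,\ f\bmod Q_s).$$

These maps are well defined and commute, and $N_s^2=-X_s^r$. Let $E$ send the basis vector $(x^{\ell-1},0)$ to $(1,0)$ and annihilate the other basis vectors. For constants $\beta,\gamma>0$, set

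$$Y_s=\beta s^{1-r/2}N_s,\qquad M_1(s)=X_s+\gamma s^\ell E,\qquad M_2(s)=M_1(s)+Y_s.\tag{3.1}$$

**Proposition 3.1.** *For every $d\ge2$, the constants $\beta,\gamma$ can be chosen so that, for all small $s>0$, each $M_i(s)$ has $d$ distinct real eigenvalues, $\|M(s)\|\lesssim1$, and*

$$\delta(M(s))\gtrsim s,\qquad \nu(M(s))\lesssim s^{(d+2)/2},\qquad \operatorname{dist}(M(s),\mathcal C)\lesssim s^{\lceil d/2\rceil}.$$

*In particular, $h_d\le2/(d+2)$.*

The matrix $X_s$ has $k$ double eigenvalues, and $Y_s$ has imaginary eigenvalues on each of the corresponding planes. The first block of $X_s$ is close to a Jordan block, so a corner entry of size $s^\ell$ splits the double eigenvalues by order $s$. This keeps the spectrum real when $Y_s$ is added. The corner entry is common to both matrices, so their difference still has nonreal eigenvalues.

For $d=3$ one can take $\beta=1$ and $\gamma=16$:

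$$M_1(s)=\begin{pmatrix}0&16s^2&0\\1&s&0\\0&0&s\end{pmatrix},\qquad M_2(s)=\begin{pmatrix}0&16s^2&0\\1&s&-\sqrt s\\ \sqrt s&s^{3/2}&s\end{pmatrix}.$$

The characteristic polynomials of $M_1(s)/s$ and $M_2(s)/s$ are $(z^2-z-16)(z-1)$ and $z^3-2z^2-14z+32$. Each has three distinct real roots, and $\nu(M(s))=16s^{5/2}$.

### 3.2. Dimensions two and three

In the first two dimensions the construction is optimal.

**Proposition 3.2.** *Suppose Assumption 1 holds and $\|M\|\le1$. Then $\delta(M)\lesssim\nu(M)^{1/2}$ if $d=2$, and $\delta(M)\lesssim\nu(M)^{2/5}$ if $d=3$.*

Together with Proposition 3.1 and Section 2.3, this gives (1.2).

## 4. Validity of the square-root law

### 4.1. Joint multiplicities

**Proposition 4.1.** *Let $d$ be arbitrary, let $M^0\in\mathcal H$, and let $m$ be the largest dimension of a joint eigenspace of $M^0$. Consider pairs $M$ satisfying Assumption 1.*

1. *If $m=1$, then $\delta(M)\le C\nu(M)$ in a neighborhood of $M^0$.*
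2. *If $m=2$, then $\delta(M)\le C\nu(M)^{1/2}$ in a neighborhood of $M^0$.*
3. *If $m\ge2$ and $a>2/(m+2)$, then (1.1) fails in every neighborhood of $M^0$, for every $C$.*

*Hence the square-root law holds near $M^0$ if and only if $m\le2$.*

Part 3 applies even when $M^0$ is diagonal, so a well conditioned null pair is no protection against nearby alternatives.

### 4.2. Conditioning

Under Assumption 1, let $\kappa(M)$ be the infimum of $\max_i\|V_i\|\|V_i^{-1}\|$, where $V_i$ ranges over the real matrices that diagonalize $M_i$.

**Proposition 4.2.** *Under Assumption 1, in every dimension,*

$$\delta(M)\lesssim\kappa(M)^{5/2}\,\nu(M)^{1/2}.$$

*For even $d\ge4$, the power $5/2$ cannot be replaced by a number below $1/2$, even for $\|M\|\le1$.*

**Remark 4.1.** In contrast to the theorem of Pearcy and Shields (1979), one symmetric matrix is not enough. Let $d\ge6$ be even and let $M_1=\operatorname{diag}(I_{d-2},0,0)$. Divide $P(x)=\prod_{j=1}^{d/2}(x^2-j^2s^2)$ by $x^2+s^2$. The quotient is a monic polynomial $f$, and the remainder is a constant $c$ with $|c|\asymp s^d$.

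Form the block-diagonal matrix whose blocks are the companion matrix of $f$, with ones on the subdiagonal, and $R=\left(\begin{smallmatrix}0&-s\\s&0\end{smallmatrix}\right)$. Obtain $M_2$ by adding $g_1E_{d-1,d-2}+g_2E_{1d}$, where $|g_1|=|g_2|$ and $g_1g_2s=-c$. Then $M_2$ has characteristic polynomial $P$, so Assumption 1 holds, and $\nu(M)\lesssim s^{(d-1)/2}$.

If $B\in\mathcal H$ is at a small distance $\eta$ from $M$, then $B_2$ preserves the two-dimensional spectral subspace of $B_1$ for the eigenvalues near zero. The restriction has real spectrum, and in a suitable basis it equals $R+O(\eta)$. Hence $\eta\gtrsim s$, and $\delta(M)/\nu(M)^{1/2}\to\infty$ as $s\to0$.

## 5. Power of the two-sample test

### 5.1. Tests of commutativity

**Proposition 5.1.** *Let $\operatorname{vec}A\sim\mathcal N(\operatorname{vec}M,\Sigma/n)$ with $\Sigma$ positive definite. Suppose a test has asymptotic rejection probability at most $\alpha$ along every bounded sequence in $\mathcal C$. If $s_n=o(n^{-1/(2\lceil d/2\rceil)})$, then its asymptotic power along $M(s_n)$ is at most $\alpha$, although $\delta(M(s_n))\gtrsim s_n$.*

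The loss comes from replacing $H_0$ by commutativity. Consider instead the test that rejects when

$$c(n)^2\inf_{B\in\mathcal H}\operatorname{vec}(A-B)'\,\widehat\Sigma^{-1}\operatorname{vec}(A-B)$$

exceeds the $1-\alpha$ quantile of $\chi^2(2d^2)$. Under Assumption 2 it has asymptotic level at most $\alpha$, since $B=M^{(n)}$ is feasible under $H_0$. By the triangle inequality, it is consistent whenever $c(n)\delta(M^{(n)})\to\infty$. Thus no test of commutativity is rate-optimal for $H_0$ when $d\ge3$.

### 5.2. Commutator-based test

Let $J(M)$ be the Jacobian of $M\mapsto\operatorname{vec}[M_1,M_2]$. Put $\boldsymbol\eta_n=\operatorname{vec}[A_1,A_2]$ and $\widehat\Sigma_\eta=J(A)\widehat\Sigma J(A)'$. The statistic of Xu et al. (2021) is

$$\Gamma_n=c(n)^2\,\boldsymbol\eta_n'\,\widehat\Sigma_\eta^+(\varepsilon_n)\,\boldsymbol\eta_n,$$

where the generalized inverse retains only the $\widehat r$ eigenvalues above $\varepsilon_n$. The test rejects when $\Gamma_n$ exceeds the $1-\alpha$ quantile of $\chi^2(\widehat r)$, and does not reject if $\widehat r=0$. Its level was established pointwise, so we treat it directly.

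**Proposition 5.2.** *Suppose Assumption 2 holds.*

1. *The test is consistent along every bounded sequence with $\nu(M^{(n)})/\sqrt{\varepsilon_n}\to\infty$. Under Assumption 1, it suffices that $\delta(M^{(n)})/\varepsilon_n^{a/2}\to\infty$ for an exponent $a>0$ satisfying (1.1).*
2. *If $c(n)s_n^{\lceil d/2\rceil}\to0$, there are $\tau_n\in[1/2,1]$ such that the asymptotic power along $\tau_nM(s_n)$ is at most $\alpha$.*

## 6. Conclusions

For asymmetric matrices with real spectra, a small commutator is weaker evidence of common eigenvectors than the symmetric theory suggests. We determined the dimensions in which the square-root law holds, the null pairs near which it holds, and the exact exponent in the first dimension where it fails.

Two gaps remain. For $d\ge4$ we have proved only $0<h_d\le2/(d+2)$, and we do not know whether equality holds. We also do not know the optimal power of $\kappa$ in Proposition 4.2.

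## Appendix A: Proofs

### Proof of Lemma 2.1

Commutativity and reality of the spectrum are closed conditions, which gives one inclusion. For the other we use induction on $d$. If one of the matrices has two distinct eigenvalues, its generalized eigenspaces split the pair and the induction hypothesis applies. Otherwise we may subtract scalars and assume both matrices are nilpotent.

If $M_1$ has a single Jordan block, then $M_2=f(M_1)$ for a real polynomial $f$. Approximate $M_1$ by matrices $X$ with distinct real eigenvalues and use the pairs $(X,f(X))$.

Suppose $M_1$ has at least two Jordan blocks. Its commutant modulo the radical is a product of full real matrix algebras, one for each block size. The projection $\Pi$ onto a single Jordan block maps to a diagonal matrix unit. The image of $M_2$ is nilpotent, so after conjugation by an invertible element of the commutant it is strictly upper triangular in every factor.

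Passing to this quotient preserves the spectrum as a set. Therefore $M_2+\tau\Pi$ commutes with $M_1$ and has spectrum $\{0,\tau\}$. Apply the first case and let $\tau\to0$. ∎

### Proof of Proposition 3.1

*Spectra.* The characteristic polynomial of $M_1(1)$ is $(P_1-\gamma)Q_1$. The roots of $P_1$ are real and simple, so the same holds for $P_1-\gamma$ when $\gamma>0$ is small. None of these roots is a root of $Q_1$, because $Q_1$ divides $P_1$. Thus $M_1(1)$ has $d$ distinct real eigenvalues, and so does $M_2(1)$ when $\beta>0$ is small. Fix such $\gamma$ and $\beta$.

Define the diagonal map $D_s(f(x),g(x))=(f(sx),\,s^{r/2}g(sx))$. Direct substitution gives

$$D_sX_s=sX_1D_s,\qquad D_sN_s=s^{r/2}N_1D_s,\qquad D_sE=s^{1-\ell}ED_s.$$

Hence

$$D_sM_i(s)D_s^{-1}=sM_i(1),\qquad i=1,2,\tag{A.1}$$

which proves the statement about the spectra.

*Upper bounds.* The entries of $X_s$ and $N_s$ are polynomials in $s$, so $M(s)$ is bounded. The pair $(X_s,X_s+Y_s)$ commutes and lies at distance $\gamma s^\ell$ from $M(s)$. Moreover,

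$$[M_1(s),M_2(s)]=\beta\gamma s^{\ell+1-r/2}[E,N_s],\qquad \ell-r/2=d/2.$$

*Lower bound.* Let $B\in\mathcal H$ and $\eta=\|B-M(s)\|$. We may assume $\eta\le s$. Write $B_2-B_1=Y_s+F$ with $\|F\|\le2\eta$. From $N_s^2=-X_s^r$ we get $\operatorname{tr}Y_s^2=-bs^2$, where $b=\beta^2d$ if $r=0$ and $b=\beta^2k(k+1)$ if $r=1$. Since $B_2-B_1$ has real spectrum,

$$0\le\operatorname{tr}(Y_s+F)^2=-bs^2+2\operatorname{tr}(Y_sF)+O(s\eta).\tag{A.2}$$

If $r=0$, then $\|Y_s\|\lesssim s$, and (A.2) gives $\eta\gtrsim s$.

If $r=1$, we have only $\|Y_s\|\lesssim\sqrt s$, and we use commutativity to control $F$. Now $\ell\ge2$, so $B_1=X_s+O(\eta+s^2)$. The identities $[B_1,Y_s+F]=0$ and $[X_s,Y_s]=0$, together with $X_s=X_0+O(s)$, give

$$\|[X_0,F]\|\lesssim\sqrt s\,(\eta+s^2).\tag{A.3}$$

We claim that $N_0=[G,X_0]$ for some matrix $G$. The range of $G\mapsto[G,X_0]$ is the annihilator of the commutant of $X_0$ under the trace pairing. It therefore suffices to show that $\operatorname{tr}(N_0Z)=0$ whenever $Z$ commutes with $X_0$.

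The diagonal blocks of $N_0Z$ are $-xZ_{21}$ and $Z_{12}\bmod x^k$. Both commute with multiplication by $x$, and both take values among the multiples of $x$. For the second block, this holds because $x^kZ_{12}=0$ in $\mathbb R[x]/(x^{k+1})$. Both blocks are therefore nilpotent, which proves the claim.

Consequently $\operatorname{tr}(N_sF)=\operatorname{tr}(G[X_0,F])+O(s\eta)$, and (A.3) gives $\operatorname{tr}(Y_sF)=O(s\eta+s^3)$. By (A.2), $s^2\lesssim s\eta+s^3$, so $\eta\gtrsim s$ for small $s$. ∎

### Auxiliary lemmas

**Lemma A.1.** *A real matrix whose eigenvalues have imaginary parts at most $y$ in absolute value is within $y$ of a real matrix with real spectrum.*

*Proof.* Take a real Schur form whose $2\times2$ diagonal blocks are $\left(\begin{smallmatrix}a&b\\c&a\end{smallmatrix}\right)$ with $0<-bc\le y^2$. In each block, replace the off-diagonal entry of smaller modulus by zero. ∎

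**Lemma A.2.** *Let $Z_1,Z_2\in\mathbb R^{2\times2}$. After possibly exchanging them, there are real $a,b$ with $|b|\le1$ and $\|Z_2-aI-bZ_1\|\lesssim\|[Z_1,Z_2]\|^{1/2}$.*

*Proof.* Assume that both matrices are traceless and that $Z_1$ has the larger Frobenius norm. Decompose $Z_2=bZ_1+Z$ orthogonally, so that $|b|\le1$. The commutator induces a linear isomorphism $\Lambda^2\mathfrak{sl}_2\to\mathfrak{sl}_2$. Hence $\|[Z_1,Z_2]\|\asymp\|Z_1\|\|Z\|\gtrsim\|Z\|^2$. ∎

Let $\mathcal S$ be the set of real $3\times3$ matrices $\mu I+R$ with $\mu\in\mathbb R$ and $\operatorname{rk}R\le1$. For $X\notin\mathcal S$, the commutant of $X$ is the three-dimensional space $\operatorname{span}(I,X,X^2)$. For nonscalar $X\in\mathcal S$, it has dimension five.

**Lemma A.3.** *Let $X,Y\in\mathbb R^{3\times3}$.*

1. *We have $\operatorname{dist}(X,\mathcal S)\cdot\operatorname{dist}\big(Y,\operatorname{span}(I,X,X^2)\big)\lesssim\|[X,Y]\|$.*
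2. *If $X\in\mathcal S$ and its traceless part has norm at least $1/2$, then $Y$ is within $O(\|[X,Y]\|)$ of the commutant of $X$.*

*Proof.* By shifting and scaling, assume that $X$ is traceless and has norm one. On the compact set of such $X\in\mathcal S$, the map $\operatorname{ad}_X=[X,\cdot]$ has constant rank four. Its smallest nonzero singular value is therefore bounded below, which proves part 2.

By compactness it suffices to prove part 1 near each $X^0$. If $X^0\notin\mathcal S$, constant rank again gives the result. Let $X^0\in\mathcal S$, and consider the skew form

$$\omega_X(Z,\widetilde Z)=\operatorname{tr}(X[Z,\widetilde Z])=\operatorname{tr}([X,Z]\widetilde Z).$$

It has the same singular values as $\operatorname{ad}_X$, and its kernel contains $I$ and $X$. The reduction below is the transverse Poisson structure at $X^0$; compare Damianou, Sabourin and Vanhaecke (2007).

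Write the commutant of $X^0$ as $\operatorname{span}(I,X^0)\oplus U$, and let $W$ be a complement of the commutant. Up to similarity, shift and scale, $X^0$ is $E_{11}$ or $E_{12}$. As a basis of $U$ we may take, respectively,

$$(E_{22}-E_{33},\ E_{23},\ E_{32})\qquad\text{or}\qquad(E_{33},\ E_{13},\ E_{32}).$$

In both cases the three pairwise commutators of the basis elements are linearly independent.

For $X$ near $X^0$, the restriction $\omega_X|_W$ is nondegenerate. Let $S(X)$ be its Schur complement in $\omega_X|_{U\oplus W}$, which is a skew $3\times3$ matrix. Since $U$ lies in the kernel of $\omega_{X^0}$,

$$S(X)=\omega_{X-X^0}|_U+O(\|X-X^0\|^2).$$

The linear independence above shows that $S$ is a submersion at $X^0$. Also, $\omega_X$ is congruent to $0_2\oplus S(X)\oplus\omega_X|_W$, through a bounded matrix with bounded inverse.

If $S(X)=0$, then $\operatorname{ad}_X$ has rank four and so $X\in\mathcal S$. The submersion property thus gives $\operatorname{dist}(X,\mathcal S)\lesssim\|S(X)\|$. A skew $3\times3$ matrix has two singular values equal to its norm. Hence the sixth largest singular value of $\operatorname{ad}_X$ is $\gtrsim\operatorname{dist}(X,\mathcal S)$, which proves part 1. ∎

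### Proof of Proposition 3.2

For $d=2$, apply Lemma A.2 and note that $(M_1,aI+bM_1)\in\mathcal H$.

Let $d=3$. Both $\delta$ and $\nu$ are unchanged by scalar shifts, and they are homogeneous of degrees one and two. Since $2/5<1/2$, it suffices to treat traceless matrices with $\|M_2\|\le\|M_1\|=1$. Write $\delta=\delta(M)\le1$, assume $\delta>0$, and put $\eta=\nu(M)/\delta\ge\nu(M)$. The assertion is equivalent to

$$\delta^{3/2}\lesssim\eta.\tag{A.4}$$

We may assume $\eta\le c_0\delta$ for a small constant $c_0$, since otherwise (A.4) is immediate.

*Step 1: reduction to a commuting pair.* For every real polynomial $f$, the pairs $(M_1,f(M_1))$ and $(f(M_2),M_2)$ belong to $\mathcal H$. Part 1 of Lemma A.3 therefore gives $\operatorname{dist}(M_i,\mathcal S)\lesssim\eta$ for $i=1,2$.

Choose $X\in\mathcal S$ within $O(\eta)$ of $M_1$, so that $\|[X,M_2]\|\lesssim\eta$. Part 2 of the lemma provides a matrix $Y$ that commutes with $X$ and is within $O(\eta)$ of $M_2$. For small $c_0$,

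$$\delta(X,Y)\ge\delta/2,\qquad\operatorname{dist}(Y,\mathcal S)\lesssim\eta.$$

After a scalar shift and an orthogonal change of basis, $X=\lambda e_1w'$, where $|\lambda|\asymp1$ and $w=(t,h,0)'$ is a unit vector with $t,h\ge0$. Commutativity means that $e_1$ and $w'$ are right and left eigenvectors of $Y$ for the same eigenvalue. After subtracting that eigenvalue,

$$Y=\begin{pmatrix}0&hb&hx\\0&-tb&-tx\\0&y&a-tb\end{pmatrix}$$

with bounded real parameters $a,b,x,y$. Every choice of the parameters gives a commuting pair, and $Y$ has real spectrum exactly when $a^2\ge4txy$.

*Step 2: four ways to reach the null.* Since $\delta(X,Y)>0$, Lemma 2.1 gives $a^2<4txy$. In particular $t>0$ and $xy>0$. Put $\Delta=2\sqrt{txy}-|a|>0$. Each of the following changes produces a pair in $\overline{\mathcal H}$: replacing $(t,h)$ by $(0,1)$, setting $x=0$, setting $y=0$, or increasing $|a|$ by $\Delta$. Hence

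$$\delta\lesssim\min(t,|x|,|y|,\Delta).\tag{A.5}$$

*Step 3: a bound on $\Delta$.* Let $\rho=\max(|x|,|y|)$ and $u=\max(|b|,\rho)$. We have $\|Y\|\lesssim u$ because $|a|\le2\rho$, and $\eta\lesssim u$ by (A.5).

For some real $\mu$, the matrix $Y-\mu I$ is within $O(\eta)$ of a matrix of rank at most one. Applying it to a unit null vector of the latter gives $|\mu|\lesssim u$. All $2\times2$ minors of $Y-\mu I$ are therefore $O(\eta u)$. Three of them are $-\mu y$, $\mu tx$ and $\mu hx$, so $|\mu|\lesssim\eta u/\rho$.

Put $\Phi=tb^2-ab+xy$. Two of the minors formed from the last two columns of $Y$ are $-h\Phi$ and $t\Phi$. They differ from the corresponding minors of $Y-\mu I$ by $O(|\mu|u)$. Thus $|\Phi|\lesssim\eta u^2/\rho$. On the other hand, $2|b|\sqrt{txy}\le tb^2+xy$ gives

$$\Phi\ge\frac{\Delta\,(tb^2+xy)}{2\sqrt{txy}}.$$

Combining the two bounds,

$$\Delta\lesssim\frac{\eta\,u^2\sqrt{txy}}{\rho\,(tb^2+xy)}.$$

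If $u=|b|$, the right side is at most $\eta/\sqrt t$. If $u=\rho$, it is at most $\eta\sqrt{t\rho/\min(|x|,|y|)}$. In both cases (A.5) yields $\delta\lesssim\Delta\lesssim\eta/\sqrt\delta$, which is (A.4). ∎

### Proof of Proposition 4.1

Constants in this proof may depend on $M^0$. After a fixed change of basis, $M^0$ is block diagonal, with one scalar block for each joint eigenspace. Let $\Pi_j^0$ be the block projections. Choose $\theta\in\mathbb R$ so that $M_1^0+\theta M_2^0$ has different eigenvalues on different blocks.

For $M$ near $M^0$, let $\Pi_j(M)$ be the corresponding spectral projections of $L=M_1+\theta M_2$, and put $T(M)=\sum_j\Pi_j(M)\Pi_j^0$. This matrix is invertible and depends smoothly on $M$. It equals $I$ when $M$ is block diagonal, and $T^{-1}LT$ is always block diagonal.

The blocks of $T^{-1}LT$ have separated spectra, and $\|[L,M_i]\|\lesssim\nu$, where $\nu=\nu(M)$. Solving the resulting Sylvester equations shows that the off-diagonal blocks of $T^{-1}M_iT$ are $O(\nu)$. Let $Z_i$ be the matrix obtained by deleting them. If $m=1$, both $Z_i$ are diagonal, which proves part 1.

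Let $m=2$. At distance $y$ from the spectrum of $Z_i$, its resolvent is $O(y^{-1}+y^{-2})$. Along the segment from $Z_i$ to $T^{-1}M_iT$, all eigenvalues therefore stay in discs of radius $O(\sqrt\nu)$ around the eigenvalues of $Z_i$. By continuity, each component of the union of these discs contains an eigenvalue of $M_i$, which is real. So the eigenvalues of $Z_i$ have imaginary parts $O(\sqrt\nu)$.

On each $2\times2$ block the commutator is $O(\nu)$. By Lemma A.2, a change of size $O(\sqrt\nu)$ makes one matrix an affine function of the other, with slope at most one in modulus. Make the spectrum of the latter real by Lemma A.1, keeping the affine relation. The resulting pair lies in $\overline{\mathcal H}$, which proves part 2.

For part 3, fix a small $\tau>0$. Form $M$ by adding to a largest block of $M^0$ the pair $\tau M(s)$ of Proposition 3.1 in dimension $m$. Then $M$ satisfies Assumption 1, lies within $O(\tau)$ of $M^0$, and has $\nu(M)\lesssim s^{(m+2)/2}$.

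Suppose $B\in\mathcal H$ is at a small distance $\eta$ from $M$. Then $T(B)=I+O(\eta)$, and conjugation by $T(B)$ makes $B$ block diagonal. The relevant block is a commuting pair with real spectra, within $O(\eta)$ of the block of $M$. Lemma 2.1 and Proposition 3.1 give $\eta\gtrsim\tau s$. Now let $s\to0$. ∎

### Proof of Proposition 4.2

We begin by grouping eigenvalues, as in Pearcy and Shields (1979). Write $\nu=\nu(M)$, assume $\nu>0$, and fix $\kappa>\kappa(M)$. Then $M_1=\sum_j\lambda_j\pi_j$ with rank-one projections $\pi_j$, all of whose partial sums have norm at most $\kappa$.

Cut the ordered eigenvalues into groups at every gap larger than $g>0$, and let $\Pi_c$ be the sum of the projections in group $c$. Replacing the eigenvalues in each group by one of them gives a matrix $B_1$ with $\|B_1-M_1\|\lesssim\kappa g$.

For $i$ and $j$ in different groups,

$$\pi_iM_2\pi_j=\frac{\pi_i[M_1,M_2]\pi_j}{\lambda_i-\lambda_j}.$$

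Hence $\widetilde M_2=\sum_c\Pi_cM_2\Pi_c$ is within $O(\kappa^2\nu/g)$ of $M_2$. By the Bauer–Fike theorem, its eigenvalues have imaginary parts $O(\kappa^3\nu/g)$.

Apply Lemma A.1 to the restriction of $\widetilde M_2$ to the range of each $\Pi_c$, and call the correction $G_c$. Then $B_2=\widetilde M_2+\sum_cG_c\Pi_c$ has real spectrum and commutes with $B_1$. By Lemma 2.1,

$$\delta(M)\lesssim\kappa g+\kappa^4\nu/g.$$

The choice $g=\kappa^{3/2}\sqrt\nu$ proves the bound.

For even $d\ge4$, (A.1) gives $\kappa(M(s))\lesssim s^{1-d/2}$. A bound with power $b\ge0$, applied to a fixed multiple of $M(s)$, would give $s\lesssim s^{(d+2)/4-b(d-2)/2}$ as $s\to0$. This forces $b\ge1/2$. ∎

### Proof of Proposition 5.1

By Proposition 3.1, $M(s_n)$ is within $o(n^{-1/2})$ of a bounded sequence in $\mathcal C$. The total variation distance between the two Gaussian laws tends to zero, and so does the difference between the rejection probabilities. ∎

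### Proof of Proposition 5.2

Let $\widehat G=J(A)\widehat\Sigma^{1/2}$, and let $\widehat G_\varepsilon$ retain its singular values above $\sqrt{\varepsilon_n}$. Then

$$\Gamma_n=c(n)^2\|\widehat G_\varepsilon^+\boldsymbol\eta_n\|^2,\qquad\|\widehat G_\varepsilon^+\|\le\varepsilon_n^{-1/2}.$$

*Part 1.* Euler's identity gives $2\boldsymbol\eta_n=\widehat G\,\widehat\Sigma^{-1/2}\operatorname{vec}A$. The component of $\boldsymbol\eta_n$ discarded by the truncation is therefore $O_P(\sqrt{\varepsilon_n})$. Also, $\|\boldsymbol\eta_n\|\ge\nu(M^{(n)})-O_P(1/c(n))$. So the retained component has norm at least $\nu(M^{(n)})(1-o_P(1))$.

Since $\|\widehat G\|=O_P(1)$ and $c(n)\nu(M^{(n)})\to\infty$, the statistic diverges in probability, while the critical values stay bounded. The second assertion follows from (1.1).

*Part 2.* Let $B^{(n)}=\tau_n(X_{s_n},X_{s_n}+Y_{s_n})\in\mathcal C$ and $G_n=J(B^{(n)})\Sigma^{1/2}$. The $d^2$ singular values of $G_n$ are proportional to $\tau_n$. Fix $b>1$ with $2d^2\log b<\log2$. Comparing lengths on the logarithmic scale, we can choose $\tau_n\in[1/2,1]$ so that no singular value lies in $[\sqrt{\varepsilon_n}/b,\ b\sqrt{\varepsilon_n}]$.

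The true pair $\tau_nM(s_n)$ is within $o(1/c(n))$ of $B^{(n)}$. Thus

$$\xi_n=c(n)\Sigma^{-1/2}\operatorname{vec}(A-B^{(n)})\xrightarrow{\mathcal D}\mathcal N(0,I),\qquad\|\widehat G-G_n\|=o_P(\sqrt{\varepsilon_n}).$$

Let $\Pi_n$ and $\widehat\Pi_n$ be the orthogonal projections onto the right singular vectors of $G_n$ and $\widehat G$ with singular values above $\sqrt{\varepsilon_n}$. Because of the gap, the perturbation theorems of Weyl and Wedin give $\widehat\Pi_n-\Pi_n=o_P(1)$, and $\widehat r=\operatorname{rk}\Pi_n$ with probability tending to one.

Expanding $[B_1^{(n)},B_2^{(n)}]=0$ around $A$ gives $c(n)\boldsymbol\eta_n=J(A)\Sigma^{1/2}\xi_n+O_P(1/c(n))$. Consequently

$$\Gamma_n^{1/2}=\|\Pi_n\xi_n\|+o_P(1).$$

Every subsequence has a further subsequence along which $\Pi_n$ converges to a projection. Along it, the rejection probability tends to $\alpha$ if that projection is nonzero, and to zero otherwise. ∎
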